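# A short convex hull proof for continuous knapsack sets with divisible capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolsey and Yaman determined the convex hulls of two knapsack sets with positive integer data, one in $\ge$ form and one in $\le$ form. Each set has $n$ nonnegative integer variables with divisible coefficients, one unbounded continuous variable and $m$ bounded continuous variables. Each hull is obtained by intersecting the bounds with the hulls of $2^m$ relaxations, and is described by the initial constraints and partition inequalities. We give one short proof for both sets. A greedy load-balancing rule writes the fractional values of the integer variables as an average of integer vectors, and one maximum flow supplies the continuous variables. No earlier result on knapsack polyhedra is used.

**Keywords:** continuous knapsack set, divisible capacities, partition inequalities, convex hull, load balancing.

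## 1 Introduction

Let $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$, with $n\ge1$ and $m\ge0$. Throughout, $b$, $a_i$ ($i\in M$) and $c_j$ ($j\in N$) are positive integers, and $c_1\,|\,c_2\,|\cdots|\,c_n$. We write $S_0=S\cup\{0\}$ for $S\subseteq M$, $cy=\sum_{j\in N}c_jy_j$, $v(A)=\sum_{i\in A}v_i$ and $r^+=\max\{r,0\}$. With

$$X=\{x\in\mathbb R_+^{M_0}: x_i\le a_i,\ i\in M\},$$

the two multi-item continuous knapsack sets are

$$\mathcal Y_\ge=\{(y,x)\in\mathbb Z^n_+\times X: cy+x(M_0)\ge b\},\qquad 
\mathcal Y_\le=\{(y,x)\in\mathbb Z^n_+\times X: cy\le b+x(M_0)\}.$$

Their *initial constraints* are $y\ge0$, $x\in X$ and the knapsack inequality. Each $S\subseteq M$ gives a relaxation in which $x(S_0)$ acts as a single unbounded variable:

$$\mathcal Q^S_\ge=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{M_0}: cy+x(S_0)\ge b-a(M\setminus S),\ x(S_0)\ge0\},$$

$$\mathcal Q^S_\le=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{M_0}: cy\le b+a(M\setminus S)+x(S_0),\ x(S_0)\ge0\}.$$

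We omit the subscript when a statement applies to both forms. The main theorem of Wolsey and Yaman [13, Theorems 3.2 and 5.2] says that

$$\operatorname{conv}(\mathcal Y)=(\mathbb R^n\times X)\cap\bigcap_{S\subseteq M}\operatorname{conv}(\mathcal Q^S),\tag{1}$$

and that this set is described by the initial constraints and an explicit family of partition inequalities. We reprove both assertions in full.

The theorem extends two earlier results. Magnanti, Mirchandani and Vachani [10] treated the single arc flow set, which has one integer variable. Pochet and Wolsey [12] introduced the partition inequalities and showed that they describe the pure integer $\ge$-knapsack polyhedron with divisible coefficients. Kianfar [9] later derived these inequalities by repeated mixed integer rounding. Chen and Dai [3] built combinatorial separation algorithms on the theorem, and used complementation to pass between the two forms. Without divisibility, Dash, Günlük and Wolsey [5] showed that a facet can have different nonzero coefficients on the continuous variables when $n=3$, but not when $n=2$.

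The proof in [13] analyses the optimal solutions of an arbitrary objective function case by case, once for each form. For $\mathcal Y_\ge$ it imports from [12] both the validity of the inequalities and several properties of optimal integer solutions. For $\mathcal Y_\le$ it needs a separate inductive proof of validity. Our proof has no objective function and covers the two forms together. Validity follows from one identity. Completeness rests on the fact that *a single greedy decomposition of a point $\bar y$ is best possible for all right-hand sides at once*, so it serves all $2^m$ relaxations. Apart from elementary facts on polyhedra, we use only the max-flow min-cut theorem [6].

Several ingredients are known. The greedy rule is Graham's longest processing time rule [8], and Coffman, Garey and Johnson [4] showed that greedy packing rules become exact for divisible sizes. Splitting a multiple of a point into integer points is the integer decomposition idea of Baum and Trotter [2], applied to knapsack sets by Marcotte [11]; see [1] for other hull proofs by explicit convex combinations. Pochet and Wolsey [12] also decompose points starting from the largest coefficient, for one right-hand side at a time. The tight points in Lemma 2.2 correspond to those of [13, Proposition 4.4], and our flow step is an instance of Gale's supply–demand argument [7].

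Section 2 defines the partition inequalities and Section 3 gives the decomposition. Section 4 proves the theorem, writes the inequalities in the form used in [13], and deduces a small extended formulation for $m=0$.

## 2 Partition inequalities

Fix a positive integer $B$. A *partition* is specified by indices $1\le i_1<\dots<i_p\le n$, where $p\ge0$. Put $i_{p+1}=n+1$. The blocks are $I_0=\{1,\dots,i_1-1\}$, which may be empty, and $I_t=\{i_t,\dots,i_{t+1}-1\}$ for $t=1,\dots,p$. Let $d_0=1$ and $d_t=c_{i_t}$ for $t=1,\dots,p$. The partition is *proper* for $B$ if none of $d_1,\dots,d_p$ divides $B$. As in [12], compute

$$\beta_p=B,\qquad \kappa_t=\lceil\beta_t/d_t\rceil,\qquad \beta_{t-1}=\beta_t-(\kappa_t-1)d_t\qquad(t=p,\dots,0).$$

Then $0<\beta_{t-1}\le d_t$. Together with $d_0\,|\cdots|\,d_p$, this gives the following.

**Observation 2.1.**

*i) $\kappa_t\ge1$ for all $t$, and $\kappa_{t-1}d_{t-1}\le d_t$ for $t=1,\dots,p$.*

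*ii) The number $h_t=\sum_{r=t}^p(\kappa_r-1)d_r=B-\beta_{t-1}$ is the largest multiple of $d_t$ strictly below $B$. In particular $h_0=B-1$.*

Let $\alpha_t=\kappa_0\cdots\kappa_{t-1}$, with $\alpha_0=1$. The *partition function* is the affine function

$$\ell(y)=\alpha_{p+1}-\sum_{t=0}^p\alpha_tz_t,\qquad\text{where } z_t=z_t(y)=\sum_{j\in I_t}\frac{c_j}{d_t}\,y_j .$$

**Lemma 2.2.** *For every partition and every $y\in\mathbb Z^n_+$ we have $\ell(y)\le(B-cy)^+$. Equality holds in each of the following cases:*

*(a) $cy\le B$ and $z_t=\kappa_t-1$ for $t=1,\dots,p$;*

*(b) for some $t\ge1$, $z_r=\kappa_r-1$ for $r>t$, $z_t=\kappa_t$, and $z_r=0$ for $r<t$.*

**Proof.** The $z_t$ are nonnegative integers and $cy=\sum_td_tz_t$. Evaluate $\ell$ by Horner's rule:

$$w_{p+1}=1,\qquad w_t=\kappa_tw_{t+1}-z_t\quad(t=p,\dots,0),\qquad \ell(y)=w_0.\tag{2}$$

Thus $\kappa_t-1-z_t=(w_t-1)-\kappa_t(w_{t+1}-1)$. Multiply by $d_t$, sum over $t$ and use $h_0=B-1$ to obtain

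$$B-cy=\ell(y)+\sum_{t=1}^p(d_t-\kappa_{t-1}d_{t-1})(w_t-1).\tag{3}$$

If some $w_t\le0$, then (2) gives $\ell(y)=w_0\le0$. Otherwise all the integers $w_t$ are at least $1$, and (3) with Observation 2.1(i) gives $\ell(y)\le B-cy$. This proves the inequality.

In case (a), $w_t=1$ for all $t\ge1$, so $\ell(y)=B-cy\ge0$ by (3). In case (b), $w_r=1$ for $r>t$ and $w_r=0$ for $r\le t$. Hence $\ell(y)=0$, while $cy=h_t+d_t\ge B$. $\square$

## 3 A greedy decomposition

In the next lemma the vectors $y^k$ do not depend on $B$.

**Lemma 3.1.** *Let $v\in\mathbb Z^n_+$ and let $K$ be a positive integer. There exist $y^1,\dots,y^K\in\mathbb Z^n_+$ with sum $v$ such that, for every integer $B>\min_kcy^k$, some partition that is proper for $B$ satisfies*

$$\ell(y^k)=(B-cy^k)^+\qquad\text{for all }k.$$

**Proof.** Take $K$ empty bins and, for each $j\in N$, $v_j$ items of type $j$ and size $c_j$. The *load* of a bin is the total size of its items. Go through the types in the order $n,n-1,\dots,1$, and put each item into a bin of least current load. Let $y^k_j$ be the number of items of type $j$ in bin $k$ at the end.

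Now fix $B>\min_kcy^k$. The least load is always below $B$, so every item enters a bin of load below $B$. Say that an item *overflows* if it raises the load of its bin strictly above $B$. Such an item is the last one in its bin. We take the partition in which $i_1<\dots<i_p$ are the types of the overflowing items.

Fix $t\ge1$. As long as only items of types $j\ge i_t$ have been placed, all loads are multiples of $d_t$. An overflowing item of type $i_t$ therefore raises a load from $h_t$ to $h_t+d_t>B$. In particular $d_t\nmid B$, so the partition is proper. That item entered a bin of least load, so from then on all loads are at least $h_t$. Consequently:

$(*)$ *Just after the last item of type $i_t$ is placed, every bin of load at most $B$ has load exactly $h_t$.*

The load of bin $k$ at that moment is $\sum_{r\ge t}d_rz_r(y^k)$, and $h_t=\sum_{r\ge t}d_r(\kappa_r-1)$.

If bin $k$ has no overflowing item, then $cy^k\le B$. Applying $(*)$ for $t=p,\dots,1$ gives $z_t(y^k)=\kappa_t-1$ for all these $t$. This is case (a) of Lemma 2.2.

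If bin $k$ has an overflowing item of type $i_t$, then applying $(*)$ for the indices $r=p,\dots,t+1$ gives $z_r(y^k)=\kappa_r-1$ for $r>t$. The bin has final load $h_t+d_t$ and contains no item of type below $i_t$. Hence $z_t(y^k)=\kappa_t$ and $z_r(y^k)=0$ for $r<t$. This is case (b). $\square$

**Example 3.2.** Take $c=(5,10,30)$ as in [13, Example 4.1], with $v=(1,4,9)$ and $K=4$. The rule produces $(0,0,3)$, $(0,2,2)$, $(1,1,2)$ and $(0,1,2)$, with loads $90,80,75,70$. For $B=72$ all three types overflow, and $\ell(y)=12-2y_1-2y_2-4y_3$ takes the values $0,0,0,2$. For $B=78$ only types $2$ and $3$ overflow, and $\ell(y)=48-5y_1-8y_2-16y_3$ takes the values $0,0,3,8$ at the same four points.

## 4 The multi-item continuous knapsack sets

The following notation lets us treat both sets together.

| | $\delta(y)$ | $B(S)$ | $u_S(y,x)$ |
|---|---|---|---|
| $\ge$ form | $b-cy$ | $b-a(M\setminus S)$ | $x(S_0)$ |
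| $\le$ form | $cy-b$ | $b+a(M\setminus S)$ | $x(S_0)+B(S)-cy$ |

In both forms the knapsack inequality reads $x(M_0)\ge\delta(y)$, the initial constraints imply $u_S\ge0$, and

$$\mathcal Q^S=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{M_0}: u_S(y,x)\ge(B(S)-cy)^+\}.$$

Suppose that $B(S)>0$, and let $\ell$ be any partition function for $B=B(S)$. By Lemma 2.2, the *partition inequality*

$$u_S(y,x)\ge\ell(y)\tag{4}$$

is valid for $\mathcal Q^S$, and hence for $\mathcal Y$.

**Theorem 4.1.** *Let the data be positive integers with $c_1\,|\cdots|\,c_n$, and let $\mathcal Y$ be $\mathcal Y_\ge$ or $\mathcal Y_\le$. Then (1) holds. Moreover, $\operatorname{conv}(\mathcal Y)$ is described by the initial constraints and the inequalities (4), taken over all $S\subseteq M$ with $B(S)>0$ and all partitions that are proper for $B(S)$.*

**Proof.** Let $P$ be the polyhedron defined by these inequalities, and let $R$ be the right-hand side of (1). Each $\mathcal Q^S$ contains $\mathcal Y$, inequality (4) is valid for $\mathcal Q^S$, and the knapsack inequality is valid for $\mathcal Q^M$. Hence $\operatorname{conv}(\mathcal Y)\subseteq R\subseteq P$. Every point of the rational polyhedron $P$ is a convex combination of rational points of $P$. It therefore suffices to show that each rational $(\bar y,\bar x)\in P$ lies in $\operatorname{conv}(\mathcal Y)$.

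*The integer variables.* Choose a positive integer $K$ with $K\bar y$ integral, and apply Lemma 3.1 to $v=K\bar y$. For every $S\subseteq M$,

$$\frac1K\sum_{k=1}^K(B(S)-cy^k)^+\le u_S(\bar y,\bar x).$$

Indeed, if the left-hand side is zero, this is $u_S\ge0$. Otherwise $B(S)>\min_kcy^k\ge0$, and by the lemma the left-hand side equals $\frac1K\sum_k\ell(y^k)=\ell(\bar y)$ for some proper partition, so (4) applies.

Put $\delta_k=\delta(y^k)$. Using $r^+-r=(-r)^+$ in the $\le$ form, we can rewrite the last display in both forms as

$$\sum_{k=1}^K\bigl(\delta_k-a(M\setminus S)\bigr)^+\le K\bar x(S_0)\qquad(S\subseteq M).\tag{5}$$

*The continuous variables.* Build a network with a source, a sink, a node for each $i\in M_0$ and a node for each bin $k$. It has the following arcs:

- from the source to $i$, with capacity $K\bar x_i$;
- from $i$ to $k$, with capacity $a_i$, where $a_0=\infty$;
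- from $k$ to the sink, with capacity $\delta_k^+$.

We claim that every cut has capacity at least $\sum_k\delta_k^+$. Let $T$ be the set of bins on the sink side of a cut of finite capacity. The claim is clear if $T=\emptyset$. Otherwise node $0$ is on the sink side, so the nodes of $M_0$ on that side form a set $S_0$. By (5), the capacity of the cut is

$$K\bar x(S_0)+|T|\,a(M\setminus S)+\sum_{k\notin T}\delta_k^+
\ \ge\ \sum_{k\in T}\Bigl[\bigl(\delta_k-a(M\setminus S)\bigr)^++a(M\setminus S)\Bigr]+\sum_{k\notin T}\delta_k^+
\ \ge\ \sum_k\delta_k^+ .$$

The maximum value of a flow equals the minimum capacity of a cut [6], so some flow saturates all arcs into the sink. Let $x^k_i$ be its value on arc $(i,k)$. Then $x^k\in X$, $x^k(M_0)\ge\delta_k$ and $\sum_kx^k\le K\bar x$. Since $\bar x\in X$, we can increase the $x_i^k$ within their bounds until $\sum_kx^k=K\bar x$. The points $(y^k,x^k)$ then belong to $\mathcal Y$, and their average is $(\bar y,\bar x)$. $\square$

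The case $m=0$ gives the hulls of the sets with a single unbounded continuous variable. Substituting $x(S_0)$ for $x_0$ and $B(S)$ for $b$ then describes $\operatorname{conv}(\mathcal Q^S)$ when $B(S)>0$. When $B(S)\le0$, that hull is given by $y\ge0$ and $x(S_0)\ge0$.

Since $x_0\ge0$ is valid, adding the equation $x_0=0$ to the description gives the hull of $\mathcal Y\cap\{x_0=0\}$. This is the set for which [13, Theorem 3.2] is stated.

### 4.1 The inequalities of Wolsey and Yaman

It remains to check that (4) yields exactly the descriptions in [13]. For $B=B(S)>0$, inequalities (2) and (5) of that paper read as follows in our numbering of the blocks.

For $\mathcal Y_\ge$, one takes a partition with $d_p\le B$ and the inequality

$$x(S_0)+\sum_{t=0}^p\alpha_t\sum_{j\in I_t}\min\Bigl\{\frac{c_j}{d_t},\kappa_t\Bigr\}y_j\ge\alpha_{p+1}.\tag{6}$$

For $\mathcal Y_\le$, one takes a partition with $p\ge1$ and $d_1\nmid B$, and the inequality

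$$\sum_{t=1}^p\pi_tz_t(y)\le\pi_0+x(S_0).\tag{7}$$

Here $s_t=d_t-\beta_{t-1}$, $\pi_1=s_1$, $\pi_{t+1}=\kappa_t\pi_t-s_t+s_{t+1}$ for $1\le t<p$, and $\pi_0=\kappa_p\pi_p-s_p$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the initial constraints and the inequalities (6) describe $\operatorname{conv}(\mathcal Y_\ge)$. The initial constraints and the inequalities (7) describe $\operatorname{conv}(\mathcal Y_\le)$.*

**Proof.** *Each inequality (6) is valid.* The indices $j\in I_t$ with $c_j/d_t>\kappa_t$ form a final segment of $I_t$, which excludes $i_t$ when $t\ge1$. Make each of them a singleton block. Since $c_j>\beta_t$, each new block has $\kappa=1$ and leaves $\beta$ unchanged, so $y_j$ receives the coefficient $\alpha_t\kappa_t$. Thus (6) is inequality (4) for the refined partition.

*The inequalities (6) and $y\ge0$ imply (4).* Given a partition, let $r$ be the last index with $d_r\le B$. Then $\kappa_t=1$ for $t>r$, and $\beta_r=B$. Merging the later blocks into $I_r$ therefore preserves $\kappa_0,\dots,\kappa_r$ and the constant $\alpha_{p+1}=\alpha_{r+1}$. A variable from a later block has coefficient at least $\alpha_{r+1}$ in the original inequality (4), and at most $\alpha_{r+1}$ in inequality (6) for the merged partition. No other coefficient increases.

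*Inequality (7) is inequality (4).* As $d_0=\alpha_0=1$, the $\le$ form of (4) is

$$\sum_{t=1}^p(d_t-\alpha_t)z_t(y)\le B-\alpha_{p+1}+x(S_0).$$

For $p=0$ this is the redundant inequality $x(S_0)\ge0$. For $p\ge1$, the partition is proper exactly when $d_1\nmid B$. We have $\pi_1=d_1-\beta_0=d_1-\alpha_1$ and $s_t=\kappa_td_t-\beta_t$. If $\pi_t=d_t-\alpha_t$, then $\kappa_t\pi_t-s_t=\beta_t-\alpha_{t+1}$. This gives $\pi_{t+1}=d_{t+1}-\alpha_{t+1}$ when $t<p$, and $\pi_0=B-\alpha_{p+1}$ when $t=p$. $\square$

In particular, in every facet-defining inequality other than a bound, the continuous variables have coefficients $0$ or $1$ after scaling.

### 4.2 An extended formulation

Polynomial size extended formulations for $m=0$ are known [12, 13]. Recursion (2) gives one for both forms. Put $c_0=1$ and $\rho_{n+1}=b$. For $k\in N$, let $\rho_k\in\{1,\dots,c_k\}$ be congruent to $b$ modulo $c_k$.

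**Corollary 4.3.** *Under the assumptions of Theorem 4.1 and with $m=0$, $\operatorname{conv}(\mathcal Y)$ is the projection onto $(y,x)$ of the polyhedron defined by the initial constraints and*

$$u_\emptyset(y,x)\ge\omega_0,\qquad\omega_{n+1}=1,\qquad
\omega_j\ge\Bigl\lceil\frac{\rho_k}{c_j}\Bigr\rceil\omega_k-\sum_{l\in N:\ j\le l<k}\frac{c_l}{c_j}\,y_l\quad(0\le j<k\le n+1).$$

**Proof.** Partitions correspond to chains $0=i_0<i_1<\dots<i_{p+1}=n+1$. By Observation 2.1(ii), $\beta_t=\rho_{i_{t+1}}$ for $B=b$. So the right-hand side of the constraint for $(j,k)=(i_t,i_{t+1})$ is step $t$ of (2).

The multipliers $\lceil\rho_k/c_j\rceil$ are positive. By downward induction on $j$, the least value that these constraints allow for $\omega_j$ is the largest value that (2) produces along a chain from $j$ to $n+1$. The least value of $\omega_0$ is therefore the maximum of $\ell(y)$ over all partitions. The claim follows from the validity of (4) and Theorem 4.1. $\square$

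## 5 Conclusion

Both convex hull theorems of [13] follow from identity (3), the greedy decomposition and one minimum cut computation. The argument also explains why formula (1) holds. With divisible capacities, the same integer points $y^1,\dots,y^K$ minimize the average shortfall $(B-cy)^+$ for every integer $B$, among all convex combinations of points of $\mathbb Z^n_+$ that represent $\bar y$. The flow step does not use divisibility. A natural question is which other coefficient vectors admit such a simultaneous decomposition.
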